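# Anytime Plug-and-Play Control with a Nearly Linear Communication Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile agents that may join a communication network at any time must be safe against agents they have not yet heard from. Existing guarantees keep room to stop or to circle, so the required communication range grows quadratically with speed. We show that this is unnecessary. Consider any number of agents of diameter $\epsilon$, with speed at most $V$ and acceleration at most $a$, and let $\nu=V/\sqrt{a\epsilon}$ be large. We construct a deterministic contract-based controller that uses one message exchange per sampling period and excludes all collisions. Its range is $O(V\sqrt{\epsilon/a}\,\sqrt{\log\nu})$ in space and $O(V\sqrt{\epsilon/a}\,\log^4\nu)$ in the plane. Two agents already need range $V\sqrt{\epsilon/a}$. Up to the logarithmic factor, an arbitrarily large fleet therefore needs no more range than a single pair.

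## I. Introduction

The speed at which a fleet of robots can safely operate is limited by the distance over which they communicate. This limit is most severe in *anytime* plug-and-play (PnP) networks, where agents come into range without notice and cannot be refused. Bodmer, Saccani, Zeilinger and Carron [1] gave a distributed model predictive control (MPC) scheme for this setting. Each agent keeps a trajectory that comes to rest inside an awareness set, and the awareness sets of non-neighbors are disjoint. They identify the resulting restriction on progress as a limitation. Tuning the scheme cannot remove it, because stopping inside the awareness set requires a range $R\ge V^2/a$.

Two agents can do much better by swerving, which takes time of order $\sqrt{\epsilon/a}$ and range of order $V\sqrt{\epsilon/a}$. For many agents it is unclear that swerving can work. Two large groups that have never communicated may come into range when each agent has time to move by only a few diameters. Unless both groups have prepared, no free passage need exist. The question is whether the quadratic law is inherent to anytime PnP operation. We prove that it is not, and we determine the necessary range up to a logarithmic factor.

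*Contributions.* First, we introduce *thinning contracts*. They are agreed locally among agents of similar velocity, and they guarantee that every possible straight path passes close to few agents. This prepares a group for agents that it does not know. Second, we build from them a distributed controller that is safe for any number of agents with a range nearly linear in $V$ (Theorem 1). Agents continue to optimize their own references, and none is required to stop. Third, we conclude that the exponent one is optimal among all controllers (Corollary 1). For a given range, the largest safe speed is thus $R\sqrt{a/\epsilon}$ up to a logarithmic factor, compared with at most $\sqrt{aR}$ in [1].

*Related works.* MPC under limited communication and changing topology was studied in [2] and decoupled into local problems in [1]. From [1] we take the problem setting and the idea of replacing coupling constraints by contracts. Studt and Schildbach [3], [4] obtain PnP safety from sensing alone, with a range of at least twice the radius of a region in which an agent can stop. Braking also underlies contingency planning [5] and safety barrier certificates [6]. The roundabout policy of [7] reserves room to circle, and the turning radius is again $V^2/a$. Reciprocal velocity obstacles [8] assume that velocity can change instantly. The linear law for one vehicle and one obstacle appears in [9]. We know of no published guarantee with nearly linear range for arbitrarily many acceleration-limited agents.

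Our proof uses Raghavan's method of pessimistic estimators [10]. Reducing congestion by random shifts at successively finer scales goes back to the packet schedules of Leighton, Maggs and Rao [11]. Static point sets with few points in every tube were studied by Carbery [12]. Here such a property has to be maintained online, for moving points, by groups that cannot communicate with each other.

*Notation.* The dimension is $d\in\{2,3\}$ and $\|\cdot\|$ is the Euclidean norm. We set $\Xi(\Delta)=\{\xi\in\mathbb Z^d:\|\xi\|\le\Delta\}$. We write $A\lesssim B$ if $A\le cB$ for an absolute constant $c$. Such constants never depend on the design parameters $\beta$ and $C_0$ below.

## II. Problem Description

### A. System setup

Agent $i$ has position $p_i\in\mathbb R^d$ and obeys

$$\ddot p_i=u_i,\qquad \|u_i\|\le a,\qquad \|\dot p_i\|\le V. \tag{1}$$

Collision avoidance means that any two agents present at time $t$ satisfy

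$$\|p_i(t)-p_j(t)\|\ge\epsilon. \tag{2}$$

This is required in continuous time. The number of agents present is finite at each time, but no bound on it is given. Agents have distinct ordered identifiers, a common clock and a common coordinate frame.

### B. Communication

The sampling period satisfies $T_s\le\sqrt{\epsilon/a}$. At a sampling instant, two agents are *neighbors* if their distance is at most $R$. Each agent then broadcasts one message to its neighbors.

An agent is *active* during a sampling period if it has a neighbor at the start of that period, and *free* otherwise. An *episode* of an agent is a maximal run of active periods. We write $t_i^0$ for the start of the current episode of agent $i$.

An agent may enter at any sampling instant, with any admissible velocity, at any position where it has no neighbor. The initial agents are treated as entering at time $0$. An agent may leave at any time.

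### C. Problem formulation

**Problem 1.** Free agents apply arbitrary inputs consistent with (1). Design a control law for active agents, based on their own data and the messages they receive, such that (1) and (2) always hold. This must be so for all entries, exits and free inputs, even if they are chosen by an adversary who knows the whole state.

In particular, any number of free agents may fly into range at full speed, and nobody is asked for approval.

## III. Anytime Plug-and-Play MPC with Thinning Contracts

We choose units in which $a=\epsilon=1$, so that $V=\nu$ and $T_s\le1$. Let

$$\Lambda=\ln\nu,\qquad \lambda=\begin{cases}\Lambda^{1/2},& d=3,\\ \Lambda^4,& d=2.\end{cases} \tag{3}$$

The construction rests on the following count. Agents that meet at relative speed $w$ have been neighbors for a time of about $R/w$. A time $T$ before an encounter, the agents involved therefore form about $(TV/R)^d$ groups, each of which can coordinate internally. In that time an agent can shift by about $T^2$, and a random shift of this size lands in a given unit tube with probability about $T^{-2(d-1)}$. Since $2(d-1)\ge d$, the groups can keep all tubes nearly empty without talking to each other.

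We now fix the scales. Let $\beta\ge1$ and $C_0\ge240\beta$ be constants, to be chosen in Proposition 4. Assume that $V$ is so large that $\Lambda\ge1$ and $V\ge8C_0\lambda$. Let $\tau\in[C_0\lambda,2C_0\lambda]$ be an even multiple of $T_s$. Times in $\tau\mathbb Z$ are called *steps*. Put

$$L=V\tau,\qquad T_k=2^k\tau,\qquad K=\max\{k:T_k^2\le L\},\qquad H=T_K,$$

and assume $R\ge200L$. Then

$$1\le K\le\Lambda,\qquad 2\tau\le H\le V/2,\qquad 4\tau^2\le H^2\le L<4H^2. \tag{4}$$

The indices $k=1,\dots,K$ are called *levels*. Their weights are $\eta_k=2^{-k/4}/6$ for $d=3$ and $\eta_k=1/K$ for $d=2$. In both cases the weights are nonincreasing and sum to at most one. We also set $b_k=(\eta_k4^k)^{1-d}$.

### A. Contract ingredients

#### 1) References, slots and offsets

An active agent follows a reference of its own choice, plus offsets that are determined by contracts.

**Definition 1.** A *plan* made by agent $i$ at the sampling instant $s$ is a $C^1$ curve $r$ on $[s,\infty)$ of the following form. On $[s,s+7H]$ its acceleration is constant in each sampling period, and

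$$\|\ddot r(t)\|\le\tfrac12,\qquad \|\dot r(t)\|\le V-\min\{(t-t_i^0)/2,\ H/4\}. \tag{5}$$

Let $w\in H\mathbb Z^d$ be obtained by rounding each coordinate of $\dot r(s+7H)$ toward zero. During the next $4H$ time units the velocity changes linearly to $w$. Afterwards $r(t)=z+tw$ for some $z$. The *slot* of the plan is $(\bar z,w)$, where $\bar z\in H^2\mathbb Z^d$ is obtained by rounding each coordinate of $z$ down.

After $s+7H$ the acceleration is at most $\sqrt3/4$ and the speed does not increase. Hence (5) holds for all $t\ge s$.

An episode begins with a *first plan*, which starts from the agent's position and velocity. If the speed exceeds $V-H/4$, this plan slows down at rate $1/2$ for time $H/2$. Apart from that, it keeps its velocity until $t_i^0+7H$. It satisfies (5) and initializes the *reference* $r_i$, and the agent *holds* its slot.

At each later sampling instant $s$, the agent *proposes* a plan that agrees with $r_i$ on $[s,s+6H]$. The proposal is accepted if the agent already holds its slot, or if no neighbor holds or proposes that slot. On acceptance it replaces $r_i$ on $[s,\infty)$, and its slot replaces the one held. Thus, at time $s$, the reference is final up to time $s+6H$.

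Let $\varphi$ equal $2x^2$ on $[0,\frac12]$, $1-2(1-x)^2$ on $[\frac12,1]$, $1$ on $[1,2]$, $\varphi(3-x)$ on $[2,3]$, and $0$ elsewhere. It is $C^1$, with $0\le\varphi\le1$, $|\varphi'|\le2$ and $|\varphi''|\le4$. An active agent chooses two kinds of offsets.

- At each time $s\in T_k\mathbb Z$, it chooses a *level-$k$ offset* $\xi_{i,k,s}\in\Xi(\eta_kT_k^2/48)$.
- For each window $I_n=[n\tau,(n+1)\tau]$, it chooses a *dodge* $\zeta_{i,n}\in\Xi(\Delta_n)$ at time $\sigma_n$.

The dodge parameters, including a clearance $\rho_n$ used later, are

$$(\sigma_n,\Delta_n,\rho_n)=\begin{cases}\big((n-3)\tau,\ \tau^2/48,\ 5\beta\tau\big),& n\text{ even},\\ \big((n-1)\tau,\ \beta\tau,\ 1\big),& n\text{ odd}.\end{cases} \tag{6}$$

The *coarse path* $q_i$ and the actual path $p_i$ are

$$q_i(t)=r_i(t)+\sum_{k,s}\xi_{i,k,s}\,\varphi\Big(\frac{t-s}{T_k}-3\Big),\qquad p_i(t)=q_i(t)+\sum_n\zeta_{i,n}\,\varphi\Big(\frac t\tau-n+1\Big). \tag{7}$$

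The sums run over the choices made in the current episode. Every term vanishes up to the time at which it is chosen, so the input $u_i=\ddot p_i$ is causal. It is also constant in each sampling period.

**Lemma 1.** *Let $y$ be $r_i$ plus any subcollection of the terms in (7), with any admissible values of the offsets. Then, from time $t_i^0$ on,*

$$\|y-r_i\|\le L/8,\qquad\|\dot y-\dot r_i\|\le H/4,\qquad\|\dot y\|\le V,\qquad\|\ddot y\|\le1.$$

*Moreover, $\|p_i-q_i\|\le\tau^2/16$.*

Slots prevent agents of similar velocity from accumulating. We call $(r_i,\dot r_i)$ the *reference state*.

**Proposition 1.** *The following hold at every sampling instant.*

*(a) An agent that starts an episode is farther than $199L$ from every other agent.*

*(b) For any $x,v\in\mathbb R^d$, the number of active agents with $\|r_i-x\|\le10L$ and $\|\dot r_i-v\|\le10H$ is $\lesssim1$.*

*(c) A proposal of agent $i$ is rejected only if some neighbor $j$ has $\|\dot p_i-\dot p_j\|\le12H$.*

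Both statements are proved in Appendix A.

#### 2) Thinning contracts

Unknown agents are represented by the straight paths that they might follow.

**Definition 2.** A *test* is a triple $\ell=(t,x,v)\in\tau\mathbb Z\times\mathbb Z^d\times\mathbb Z^d$ with $\|v\|\le2V$. A path $q$ *meets* $\ell$ if

$$\|q(t)-x+\theta(\dot q(t)-v)\|\le3\tau^2\quad\text{for some }\theta\in[0,\tau]. \tag{8}$$

Let agent $i$ be active at a step $s$ with $s\le t\le s+6H$. Keep its level offsets chosen before $s$ at their actual values. Draw those of times $s$ and later independently and uniformly from their admissible sets, as if the episode never ended. The *load* $g_i(\ell,s)$ is the probability that the resulting coarse path meets $\ell$.

This probability is only a bookkeeping quantity, and the controller uses no randomness. It is computable from the agent's message, because $r_i(t)$ and $\dot r_i(t)$ are already final. For a given level $k$ and $s\in T_k\mathbb Z$, we write $g_i(\ell,s\mid\xi)$ for the load conditioned on $\xi_{i,k,s}=\xi$.

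**Definition 3.** Partition positions into half-open grid cubes of side $L$, and velocities into half-open grid cubes of side $L/T_k=2^{-k}V$. A product of two such cubes is a *level-$k$ box*. The active agents whose reference states at time $s$ lie in one such box form a *level-$k$ group*. For $s\in T_k\mathbb Z$, the *thinning contract* of a level-$k$ group $G$ is

$$\sum_{i\in G}g_i(\ell,s\mid\xi_{i,k,s})\le(1+\eta_k)\sum_{i\in G}g_i(\ell,s)+c_1\frac{\Lambda b_k}{\eta_k} \tag{9}$$

for all tests $\ell=(t,x,v)$ with $t-s\in[3T_k,6T_k)$.

**Proposition 2.** *For a suitable absolute constant $c_1$, every group can satisfy its thinning contract, whatever the history. Each member can compute the same solution after one message exchange.*

The next result is the core of the argument. It shows that the local contracts add up to a bound for all agents together, even though groups change and new agents keep arriving.

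**Proposition 3.** *There is an absolute constant $c_2$ with the following property. Suppose that all thinning contracts before step $s$ were satisfied, and let $\ell=(t,x,v)$ be a test with $0\le t-s\le3\tau$. Then at most $c_2\lambda^{d-1}$ of the agents active at $s$ have a coarse path that meets $\ell$.*

The proofs are in Appendices C and D.

#### 3) Dodge contracts

The few remaining close encounters are resolved by dodges. At time $\sigma_n$ the coarse paths on $I_n$ are final, since a level offset has no effect for at least $6\tau$ after it is chosen.

**Definition 4.** Two agents active at $\sigma_n$ are *in conflict* for window $n$ if $\|q_i(t)-q_j(t)\|\le\tau^2$ for some $t\in I_n$. Let $y_{i,n}$ be $q_i$ plus the dodge terms chosen before $\sigma_n$. The *dodge contract* of a pair in conflict is

$$\|y_{i,n}(t)+\zeta_{i,n}-y_{j,n}(t)-\zeta_{j,n}\|\ge\rho_n\qquad\forall t\in I_n. \tag{10}$$

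Even windows are settled first and with a wide clearance. The smaller dodges of the odd windows cannot use this clearance up.

**Proposition 4.** *There are absolute constants $\beta$ and $C_0$ with the following property. If all thinning contracts before $\sigma_n$ were satisfied, then all dodge contracts for window $n$ can be satisfied simultaneously. Each agent can compute its own dodge after one message exchange.*

See Appendix E for the proof.

### B. Local formulation and theoretical analysis

Agent $i$ obtains its proposal at time $s$ from the finite-horizon problem

$$\min_{r}\ J_{i,s}(r)\quad\text{subject to}\quad r\text{ is a plan made at }s,\qquad r=r_i\text{ on }[s,s+6H]. \tag{11}$$

The decision variables are the accelerations on $[s,s+7H]$, and $J_{i,s}$ is any continuous cost of them. The constraints are convex and involve no other agent. Any feasible point may be used in place of a minimizer.

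We state the main result in physical units.

**Theorem 1.** *There are absolute constants $C$ and $\nu_0$ such that the following holds. Let $\nu=V/\sqrt{a\epsilon}\ge\nu_0$ and*

$$R\ \ge\ C\,V\sqrt{\epsilon/a}\cdot\begin{cases}(\ln\nu)^{1/2},& d=3,\\ (\ln\nu)^4,& d=2.\end{cases} \tag{12}$$

*Then problem (11) and the contracts (9) and (10) are feasible at all times, and the resulting deterministic controller solves Problem 1 for any number of agents.*

*In addition, every active agent stays within $R/1600$ of its reference, and the reference is frozen for at most $\sqrt{R/a}$ ahead. A proposal is rejected only if some neighbor has relative speed at most $\sqrt{aR}$.*

*Proof.* Take $\beta$ and $C_0$ from Proposition 4, and let $C=400C_0$. Choose $\nu_0$ so that $\Lambda\ge1$ and $\nu\ge8C_0\lambda$ for all $\nu\ge\nu_0$. In normalized units, (12) gives $R\ge200L$.

*Feasibility.* The restriction of $r_i$ to $[s,s+7H]$ satisfies (5), so it defines a feasible point of (11). Thinning contracts are always feasible by Proposition 2. Dodge contracts are then always feasible by Proposition 4. Lemma 1 gives (1), including at the moment when an agent becomes free again.

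*Collision avoidance.* Suppose that $\|p_i(t)-p_j(t)\|<1$ with $t\in I_n$. Since $t-\sigma_n\le4\tau$, the two agents are within $1+8L<R$ of each other whenever both are present during $[\sigma_n,t]$. By the entry rule, the later of their entries occurred before $\sigma_n$. They are therefore neighbors at every sampling instant of $[\sigma_n,t]$, and both chose a dodge for window $n$ in their current episodes.

If they were not in conflict, Lemma 1 gives

$$\|p_i(t)-p_j(t)\|\ge\tau^2-\tau^2/8\ge1.$$

Suppose that they were in conflict. On $I_n$, the dodge for window $n$ has coefficient one, and the only other dodges with nonzero coefficient are those for windows $n\pm1$.

If $n$ is odd, these two were chosen before $\sigma_n$. Hence $p_i(t)=y_{i,n}(t)+\zeta_{i,n}$, and likewise for $j$. By (10), the distance is at least $1$.

If $n$ is even, these two are chosen after $\sigma_n$, and each has norm at most $\beta\tau$. By (10), the distance is at least $5\beta\tau-4\beta\tau\ge1$. Every case contradicts the assumption.

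*Remaining claims.* Since $H^2\le L\le R/200$, we have $L/8\le R/1600$ and $12H\le\sqrt R$. The claims follow from Lemma 1, problem (11) and Proposition 1(c). ∎

### C. Algorithm

**Algorithm 1** (agent $i$ at the sampling instant $s$).

1. If the agent was active in the previous period, compute a proposal from (11). Otherwise set $t_i^0=s$, erase all offsets and prepare the first plan.
2. Broadcast the identifier, the reference, the offsets, the held slot and any proposed slot. Receive the neighbors' messages.
3. If there is no neighbor, apply any admissible input and skip the remaining items.
4. For each level $k$ with $s\in T_k\mathbb Z$, choose $\xi_{i,k,s}$ as in Appendix C.
5. If $s=\sigma_n$ for some $n$, choose $\zeta_{i,n}$ as in Appendix E.
6. Accept or reject the proposal, if there is one, and apply $u_i=\ddot p_i$ from (7).

## IV. Optimality of the Communication Range

We compare Theorem 1 with two elementary lower bounds. The first is the two-agent form of the swerving bound in [9]. The second applies to the awareness sets of [1], for every choice of horizon and safety envelopes.

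**Proposition 5.** *Let $\nu\ge1$.*

*(a) Every solution of Problem 1 has $R\ge V\sqrt{\epsilon/a}$.*

*(b) Suppose that an agent at speed $V$ must have a trajectory that ends at rest at a sampling instant, with all sampled positions within $(R-\epsilon)/2$ of its current position. Then $R\ge V^2/a$.*

The proof is in Appendix F. Combining part (a) with Theorem 1 gives the scaling law.

**Corollary 1.** *Let $R^\star$ be the infimum of the ranges for which Problem 1 has a solution. For $\nu\ge\nu_0$ and $\lambda$ as in (3),*

$$V\sqrt{\epsilon/a}\ \le\ R^\star\ \le\ C\lambda\,V\sqrt{\epsilon/a}.$$

*In particular, for fixed $a$ and $\epsilon$, we have $R^\star=V^{1+o(1)}$ in the plane and in space.*

## V. Discussion and Limitations

### A. Comparison

Table I lists the required ranges for fixed $a$ and $\epsilon$.

**Table I. Range needed at speed $V$.**

| Approach | Safety mechanism | Agents | Order of the range |
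|---|---|---|---|
| Contract-based MPC [1] | stopping | any number | at least $V^2$ |
| Contingency MPC and filters [3], [4] | stopping | any number | at least $V^2$ |
| Roundabout policy [7] | circling | any number | $V^2$ |
| Sense and avoid [9] | swerving | one, with one obstacle | $V$ |
| **Theorem 1**, $d=3$ | thinning and swerving | any number | $V\sqrt{\log V}$ |
| **Theorem 1**, $d=2$ | thinning and swerving | any number | $V\log^4V$ |
| Lower bound | any | two or more | $V$ |

The schemes [1], [3], [4] and [7] maintain fallback maneuvers that are already compatible when two agents first meet. Algorithm 1 allows the plans of strangers to collide. It maintains only that the conflicts are few enough to be repaired in the time that remains. This needs a second dimension: on a line, two approaching agents must brake, and $R\ge V^2/a$ is unavoidable.

### B. Limitations

The result is asymptotic. The constants are large, and we claim no advantage over [1] at moderate speeds. We have not addressed real-time computation or message size.

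The model is narrower than that of [1] in several respects. It has exact double-integrator dynamics and no static obstacles, and agents are initially out of each other's range. Unlike [3] and [4], the controller needs communication. As in [1], arrival at goals is not guaranteed.

Finally, we do not know whether the logarithmic factor can be removed. For $d=3$ its only source is the union bound over tests in Appendix C.

## VI. Conclusion

Anytime plug-and-play safety does not require a communication range as long as the braking distance. Contracts among agents of similar velocity keep every possible path nearly clear, and the remaining conflicts can be resolved shortly before they occur. The necessary range is linear in the speed up to a logarithmic factor, regardless of the number of agents.

## Appendix

### A. Proofs of Lemma 1 and Proposition 1

*Lemma 1.* At any time, at most three terms of each level and three dodge terms are nonzero. Level $k$ thus contributes at most $\eta_kT_k^2/16$ to the position, $\eta_kT_k/8$ to the velocity and $\eta_k/4$ to the acceleration. Since $\beta\tau\le\tau^2/48$, the dodges contribute at most $\tau^2/16$, $\tau/8$ and $1/4$.

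Summing, the difference $e=y-r_i$ satisfies $\|e\|\le H^2/8\le L/8$, $\|\dot e\|\le H/4$ and $\|\ddot e\|\le1/2$. As $\dot e(t_i^0)=0$, we also have $\|\dot e(t)\|\le(t-t_i^0)/2$. Adding these bounds to (5) proves the lemma. ∎

*Proposition 1.* (a) Let $i$ start an episode at $s$. An entering agent has no neighbor, so $i$ was present and free at $s-T_s$. Any other agent either enters at $s$, at distance greater than $R$, or was at distance greater than $R$ at time $s-T_s$. In one period a distance changes by at most $2V\le L$. This proves (a).

(b), (c) A plan made at $s$ coincides with its line $z+tw$ from time $s+11H$ on. Integrating backward, for all $t\ge s$,

$$\|r(t)-\bar z-tw\|\le\tfrac14(11H)^2+\sqrt3H^2\le32H^2,\qquad\|\dot r(t)-w\|\le\tfrac{11}2H. \tag{13}$$

Consider two active agents that hold or propose the same slot. By (13) and Lemma 1, they are within $65L$ of each other and have relative speed at most $12H$. This proves (c). It also shows that they are neighbors and, by (a), that neither is starting an episode. Hence neither a first plan nor the acceptance rule can duplicate a slot. By induction, active agents hold distinct slots.

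At time $s$, the slot of an agent counted in (b) satisfies $\|w-v\|\le16H$ and $\|\bar z+sw-x\|\le72H^2$, by (13) and (4). There are $\lesssim1$ such $w\in H\mathbb Z^d$, and $\lesssim1$ such $\bar z\in H^2\mathbb Z^d$ for each of them. ∎

### B. Auxiliary estimates

**Lemma 2.** *Let $\rho\ge1$ and $\Delta>0$, and let $\gamma$ be a $C^1$ curve on a compact interval. The fraction of $\Xi(\Delta)$ within distance $\rho$ of $\gamma$ is*

*(i) $\lesssim(\rho/\Delta)^{d-1}(1+D/\Delta)$ if $\gamma$ has length at most $D$;*

*(ii) $\lesssim(\rho/\Delta)^{d-1}$ if $\|\dot\gamma\|\le2e^\top\dot\gamma$ throughout, for a fixed unit vector $e$.*

*Proof.* Both claims are trivial if $\rho>\Delta$, so let $\rho\le\Delta$. In case (i), the $\rho$-neighborhood of $\gamma$ is covered by at most $1+D/\rho$ balls of radius $2\rho$. Each contains $\lesssim\rho^d$ integer points, while $\Delta^d\lesssim|\Xi(\Delta)|$. In case (ii), only the part of $\gamma$ with $|e^\top\gamma|\le2\Delta$ matters. It is a single arc of length at most $8\Delta$, so (i) applies. ∎

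**Lemma 3.** *Let $s$ be a step, $k$ a level, and $\ell=(t,x,v)$ a test with $0\le t-s\le6T_k$. For agents active at $s$, the following hold.*

*(a) If $g_i(\ell,s)>0$, then*

$$\|r_i(s)+(t-s)\dot r_i(s)-x\|\le13L. \tag{14}$$

*The agents with $g_i(\ell,s)>0$ belong to $\lesssim2^{dk}$ level-$k$ groups.*

*(b) If $s\in T_k\mathbb Z$ and $t-s\ge3T_k$, then $g_i(\ell,s\mid\xi)\le c_0b_k$ for every admissible $\xi$, where $c_0$ is absolute. Hence also $g_i(\ell,s)\le c_0b_k$.*

*(c) An agent with $t_i^0\ge s-12T_k$ is alone in its level-$k$ group.*

*Proof.* (a) Some admissible coarse path satisfies (8). By Lemma 1 and (4),

$$\|r_i(t)-x\|\le L/8+3\tau^2+3V\tau\le4L.$$

Over $[s,t]$ the reference deviates from its tangent at $s$ by at most $(6T_k)^2/4\le9L$. This gives (14).

The velocity $\dot r_i(s)$ lies in one of $\lesssim2^{dk}$ velocity cubes. As it ranges over one cube, $(t-s)\dot r_i(s)$ varies by at most $6\sqrt3L$. By (14), each velocity cube is therefore compatible with $\lesssim1$ position cubes.

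(b) For $k=1$ the claim holds because $b_1\ge4^{1-d}$. For $k\ge2$, take $s'\in T_{k-1}\mathbb Z$ with $t-s'\in[4T_{k-1},5T_{k-1})$. Since $t-s\ge6T_{k-1}$, we have $s'>s$, so $\xi_{i,k-1,s'}$ is still random. At time $t$ its coefficient in (7) equals one and has derivative zero.

Condition on all other offsets. Then (8) requires $\xi_{i,k-1,s'}$ to lie within $3\tau^2$ of a fixed segment. By Lemma 2(ii), this has probability

$$\lesssim\big(\tau^2/(\eta_{k-1}T_{k-1}^2)\big)^{d-1}\lesssim b_k.$$

(c) Suppose that the group contains another agent $j$, and let $t^0=\max\{t_i^0,t_j^0\}\ge s-12T_k$. Both references are defined on $[t^0,s]$, and their difference has acceleration at most one. Hence

$$\|p_i(t^0)-p_j(t^0)\|\le\sqrt3L+12T_k\frac{\sqrt3L}{T_k}+\frac{(12T_k)^2}2+\frac L4<96L.$$

One of the two agents starts an episode at $t^0$, so this contradicts Proposition 1(a). ∎

### C. Proof of Proposition 2

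Let $\mathcal L$ be the set of tests in (9) with $g_i(\ell,s)>0$ for some $i\in G$. For every other test, the left side of (9) vanishes for all offsets.

In $\mathcal L$ there are at most $3\cdot2^k\le3V$ values of $t$ and $\lesssim V^d$ values of $v$. Since $G$ lies in one box, (14) leaves $\lesssim L^d\le V^{2d}$ values of $x$ for each $t$. Therefore $\ln|\mathcal L|\lesssim\Lambda$.

We apply the method of [10]. Draw the offsets $\xi_i=\xi_{i,k,s}$, $i\in G$, independently and uniformly, and write $\eta=\eta_k$. By Lemma 3(b),

$$X_{i,\ell}=\frac{g_i(\ell,s\mid\xi_i)}{c_0b_k}\in[0,1],\qquad \mu_{i,\ell}:=\mathbb EX_{i,\ell}=\frac{g_i(\ell,s)}{c_0b_k}.$$

Convexity and the inequality $e^\eta-1\le\eta(1+\eta)$ give $\mathbb Ee^{\eta X_{i,\ell}}\le e^{\eta(1+\eta)\mu_{i,\ell}}$. By independence, the function

$$\Phi=\sum_{\ell\in\mathcal L}\exp\Big(\eta\sum_{i\in G}\big(X_{i,\ell}-(1+\eta)\mu_{i,\ell}\big)\Big)$$

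has mean at most $|\mathcal L|$.

Fix the offsets in the order of the identifiers. Each time, take the lexicographically first value that minimizes the conditional mean of $\Phi$. The conditional mean never increases, so at the end $\Phi\le|\mathcal L|$. Every exponent in $\Phi$ is then at most $\ln|\mathcal L|\lesssim\Lambda$. Multiplying by $c_0b_k/\eta$ gives (9).

Members of $G$ are within $\sqrt3L+L/4<R$ of each other. Each of them thus receives the data of the whole group and can carry out this same computation. ∎

### D. Proof of Proposition 3

Whether a coarse path meets $\ell$ depends only on its position and velocity at time $t$. A level-$k$ offset chosen at $s'$ can affect these only if $t-s'\in[3T_k,6T_k)$. For each level, exactly three times $s'\in T_k\mathbb Z$ satisfy this condition, and the intervals for different levels are disjoint.

List these times as $s_1<\dots<s_{3K}$, with levels $k_1,\dots,k_{3K}$. Then $k_1=K$, $k_{3K}=1$ and $k_{j+1}\in\{k_j,k_j-1\}$. Also $s_1>t-6H$ and $s_{3K}\le t-6\tau<s$. Append $s_{3K+1}=s$ and $k_{3K+1}=1$, and set

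$$F_j=\sum_{i\text{ active at }s_j}g_i(\ell,s_j).$$

The sum is empty if $s_j<0$. At time $s$, no undecided offset affects the test, so $F_{3K+1}$ is the number that we must bound. Every term of $F_j$ is $\lesssim b_{k_j}$. This follows from Lemma 3(b) for $j\le3K$, and from $b_1\ge4^{1-d}$ for $j=3K+1$.

*Initial load.* By Lemma 3(a), $\lesssim2^{dK}$ level-$K$ groups contribute to $F_1$. The velocity side of a level-$K$ box is $L/H<4H$, so each group has $\lesssim1$ members by Proposition 1(b). Hence $F_1\lesssim2^{dK}b_K$.

We next split $F_{j+1}$ according to whether the agent's episode had begun by time $s_j$.

*Continuing episodes.* Let $k=k_j$. The only relevant offset chosen during $[s_j,s_{j+1})$ is the level-$k$ offset at $s_j$, and the reference state at $t$ is final. A continuing episode therefore has

$$g_i(\ell,s_{j+1})=g_i(\ell,s_j\mid\xi_{i,k,s_j}).$$

Loads are nonnegative, so the sum over continuing episodes is at most the sum of the right side over all agents active at $s_j$. Groups with zero load at $s_j$ contribute nothing. There are $\lesssim2^{dk}$ other groups by Lemma 3(a). Summing (9) over them bounds the contribution by

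$$(1+\eta_k)F_j+c\,2^{dk}\Lambda b_k/\eta_k,$$

where $c$ is absolute.

*New episodes.* Let $k=k_{j+1}$. An episode that began in $(s_j,s_{j+1}]$ has age less than $t-s_j<6T_{k_j}\le12T_k$ at time $s_{j+1}$. By Lemma 3(c), its agent is alone in its level-$k$ group. By Lemma 3(a), $\lesssim2^{dk}$ such agents have positive load. Together they contribute $\lesssim2^{dk}b_k$.

*Summation.* Each level occurs at most four times among the $k_j$, and $\prod_{j\le3K}(1+\eta_{k_j})\le e^3$. Since $\Lambda/\eta_k\ge1$, iterating the bounds above gives

$$F_{3K+1}\lesssim\Lambda\sum_{k=1}^K\frac{2^{dk}b_k}{\eta_k}=\Lambda\sum_{k=1}^K2^{(2-d)k}\eta_k^{-d}.$$

For $d=3$, the last sum is $216\sum_k2^{-k/4}\lesssim1$, so $F_{3K+1}\lesssim\Lambda=\lambda^2$. For $d=2$, it is $K^3\le\Lambda^3$, so $F_{3K+1}\lesssim\Lambda^4=\lambda$. ∎

### E. Proof of Proposition 4

*Number of conflicts.* Let $t=n\tau$, and round $(q_i(t),\dot q_i(t))$ to a nearest integer point $(x,v)$. Then $(t,x,v)$ is a test. On $I_n$, every coarse path stays within $\tau^2/2$ of its tangent at $t$. If $j$ is in conflict with $i$, then for some $\theta\in[0,\tau]$,

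$$\|q_j(t)-x+\theta(\dot q_j(t)-v)\|\le\tau^2+\tau^2+(1+\tau)\le3\tau^2.$$

By Proposition 3, agent $i$ has at most $c_2\lambda^{d-1}$ conflicts. Every pair in conflict also satisfies

$$\|q_i(\sigma_n)-q_j(\sigma_n)\|\le\tau^2+8V\tau\le9L. \tag{15}$$

*Existence of a dodge.* Fix agent $i$, and suppose that some of the agents in conflict with it have already chosen their dodges. Each such agent $j$ forbids only values of $\zeta_{i,n}$ within $\rho_n$ of the curve $\gamma=y_{j,n}+\zeta_{j,n}-y_{i,n}$ on $I_n$. By Lemma 1, $\|\ddot\gamma\|\le2$. Let $\omega=\|\dot\gamma(t)\|$.

If $\omega\ge6\tau$, let $e=\dot\gamma(t)/\omega$. On $I_n$ we have $e^\top\dot\gamma\ge2\omega/3$ and $\|\dot\gamma\|\le4\omega/3$, so Lemma 2(ii) applies.

If $\omega<6\tau$, the curve has length at most $8\tau^2$, and Lemma 2(i) applies. In this case the reference velocities at time $\sigma_n$ differ by at most $6\tau+H/2+3\tau\le5H$. By (15) and Lemma 1, the reference positions differ by at most $10L$. Proposition 1(b) shows that $\lesssim1$ agents $j$ are of this kind.

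The forbidden fraction of $\Xi(\Delta_n)$ is therefore at most

$$c_3\Big(\frac{\rho_n}{\Delta_n}\Big)^{d-1}\Big(c_2\lambda^{d-1}+\frac{\tau^2}{\Delta_n}\Big),$$

where $c_3$ is absolute. We now use (6), together with $\tau\ge C_0\lambda$ and $\lambda\ge1$.

- For odd $n$, the fraction is at most $c_3(c_2+1)/\beta$. Fix $\beta\ge1$ so that this is less than one.
- For even $n$, it is at most $c_3(c_2+48)(240\beta/C_0)^{d-1}$. Fix $C_0\ge240\beta$ so that this is less than one.

An allowed value thus always exists. If the agents choose one after another, in any order, and each takes the lexicographically first allowed value, then all contracts (10) hold.

*One exchange suffices.* Partition $\mathbb R^d$ into half-open grid cubes of side $10L$. Color each cube by the parities of its indices, using $2^d\le8$ ordered colors. Assign each agent to the cube containing $q_i(\sigma_n)$, and order the agents by color and then by identifier.

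In this order, the choice of agent $i$ depends only on the agents reached from $i$ by decreasing chains of conflicts. By (15), agents in conflict lie in the same cube or in touching cubes, and distinct touching cubes have different colors. A decreasing chain therefore changes cube at most seven times.

The coarse positions of its members lie within $80\sqrt3L<139L$ of $q_i(\sigma_n)$. Those of their conflict partners lie within $148L$. By Lemma 1, all these agents are within $150L<R$ of agent $i$. Agent $i$ receives their messages and can reproduce every choice on which its own depends. ∎

### F. Proof of Proposition 5

We use normalized units, so $V\ge1$.

(a) Suppose that $R<V$, and pick $D\in(R,V)$. Let two agents enter at time $0$ at distance $D$, heading toward each other at speed $V$. For a unit vector $e$, their relative position is within $t^2$ of $(D-2Vt)e$, whatever the inputs. At $t=D/V$ its component along $e$ is at most $-D+D^2/V^2\le0$. This component therefore vanishes at some $t\le D/V<1$. At that time the distance is at most $t^2<1$, which violates (2).

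(b) Let the current time be $0$. The agent cannot be at rest before time $V$, and its progress along its initial direction at time $t$ is at least $Vt-t^2/2$. At a sampling instant nearest to $V$, this is at least $V^2/2-1/8$. Hence $(R-1)/2\ge V^2/2-1/8$, and so $R\ge V^2$. ∎
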